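\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ff}{\mathfrak f}
\newcommand{\one}{\mathbf 1}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{\large\bf Stochastic maximum principle for generalized mean-field control problems\\ with a state- and control-dependent transport delay}
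\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
We study a stochastic control system that depends on the present and delayed values of the state, of its law and of the control. The delay is the time needed to cover a fixed distance at a speed which depends on the same variables and is bounded above and away from zero. The noise may be degenerate. We use the weak formulation, and smooth coefficients whose bounds are uniform in the control. We first solve the state equation in the clock defined by the speed. We then prove a pointwise maximum principle in three cases: in local form for a convex control domain; in global form for an arbitrary domain and an uncontrolled diffusion; and in Peng's form for an arbitrary domain and a controlled diffusion, provided that the speed depends on the state only through its law. The first order adjoint system is a mean-field anticipated backward equation with one additional scalar component. No time derivative of the trajectory or of the control occurs in it.

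\section{Introduction}

This paper concerns controlled mean-field equations that generate their own delay:
\begin{equation}\label{state}
\begin{cases}
dX_t=b(\Theta_t)\,dt+\sigma(\Theta_t)\,dB_t, & t\in[0,T],\\
dS_t=a(\Theta_t)\,dt,\qquad S_t-S_{\tau_t}=\delta, & t\in[0,T],\\
X_t=\xi_t,\quad S_t=t, & t\in[-\delta,0],
\end{cases}
\end{equation}
where
\[
\Theta_t=(t,X_t,X_{\tau_t},m_t,m_{\tau_t},v_t,v_{\tau_t}),\qquad m_t=\PP_{X_t},\qquad v=\gamma\ \text{ on }[-\delta,0).
\]
Here $m_{\tau_t}$ is the flow of laws evaluated at the random time $\tau_t$. One may think of a pipe of length $\delta$ whose content moves with speed $a>0$: what leaves at time $t$ entered at time $\tau_t$. Such delays are called transport, hydraulic or threshold delays. The control $v$ takes values in a set $U$, and the cost to be minimized is
\begin{equation}\label{cost}
J(v)=\E\int_0^T h(\Theta_t)\,dt+\Phi(m_T).
\end{equation}
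Terminal costs $\E[\Phi_0(X_T,\PP_{X_T})]$ are of this form.

For $a\equiv1$ we have $\tau_t=t-\delta$, and we obtain the model of Guo, Xiong and Zheng \cite{GXZ}. For convex $U$ they showed that an optimal control $u$ satisfies
\begin{equation}\label{GXZ}
\big(H_v(t)+\E^{\F_t}[H_{v_\delta}(t+\delta)]\one_{\{t\le T-\delta\}}\big)\cdot(v-u_t)\ge0,\qquad v\in U,
\end{equation}
where $H$ is the Hamiltonian along the optimal pair.

The stochastic maximum principle (SMP) for a nonconvex domain and a controlled diffusion is due to Peng \cite{Peng}. Buckdahn, Djehiche and Li \cite{BDL} and Buckdahn, Li and Ma \cite{BLM} extended it to mean-field systems; see also Spille and Stannat \cite{SS}. For delay systems, Chen and Wu \cite{CW} treated convex domains with the anticipated backward equations of Peng and Yang \cite{PY}. Meng, Shi, Wang and Zhang \cite{MSWZ} obtained the general SMP with pointwise state and control delays and no mean-field term. Delay and mean field were combined by Hao and Meng \cite{HM}, for a scalar system with one state delay, and by Guatteri, Masiero and Wessels \cite{GMW}. The latter prove Peng's principle when the law enters through the expectation and the state delay has a square integrable density.

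In all of these works the delay is prescribed. Delays that react to the system have been studied in deterministic control. Clerget and Petit \cite{CP} showed that the problem with an input-dependent hydraulic delay is not differentiable, and regularized it. Jiang et al.\ \cite{JM} proved a minimum principle for state-dependent delays, using a variational equation that contains the velocity of the trajectory at the delayed time. This velocity does not exist for \eqref{state}. A shift of $\tau_t$ by $\theta$ moves $X_{\tau_t}$ by about $\sqrt\theta$, and may move $v_{\tau_t}$ by an amount of order one.

Our main result, Theorem \ref{main}, is a pointwise SMP for \eqref{state}--\eqref{cost}. It holds in the weak formulation, under the smoothness and growth conditions of Hypotheses \ref{H1} and \ref{H2}, in each of the following cases:
\begin{itemize}
\item[(A)] $U$ is convex (local form);
\item[(B)] $U$ is arbitrary and $\sigma$ is not controlled (global form, first order adjoints only);
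\item[(C)] $U$ is arbitrary, $\sigma$ is controlled, and $a$ depends on time, laws and controls only (Peng's form).
\end{itemize}
No ellipticity is required. The Hamiltonian is $p\cdot b+q\cdot\sigma+h-\Lambda a$, where the price of speed is
\[
\Lambda=\frac1a\Big(\pi+p\cdot b+\frac12\,q\cdot\sigma+h\Big)
\]
and $\pi$ is a new scalar adjoint process. For $a\equiv1$, case (A) gives \eqref{GXZ}. Case (C) then gives Peng's principle with pointwise delays in the state, the law and the control, which the setting of \cite{GMW} excludes.

There are two limitations. Our regularity assumptions are stronger than those of \cite{GXZ}, since we have to differentiate along a perturbed clock. Also, we do not obtain a global principle when the diffusion is controlled and, at the same time, the speed depends on the individual state.

The proof starts from the classical transformation that makes a threshold delay constant (see Smith \cite{Smith}). This does not reduce the problem to a known one. The new clock is random, so the agents who meet at a real time $t$ have different clock readings, and the transformed equation is not a McKean--Vlasov equation. Moreover, the horizon becomes a hitting time and the speed enters the diffusion coefficient. We handle the first two points by measuring laws in a norm in which the flow $t\mapsto m_t$ is Lipschitz (Theorem \ref{exist}, Lemmas \ref{flowexp} and \ref{costexp}). For the third we replace spike variations by mixtures of controls, in the tradition of relaxed controls \cite{EKNJ,Mel}, and rotate the driving noises so that a change of speed creates no second order term. The use of essential values at the terminal time follows the deterministic theory of free end times \cite{CV,BV}.

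\section{Preliminaries}

Throughout, $T,\delta>0$, $U$ is a nonempty Borel subset of a Euclidean space, and $\gamma:[-\delta,0)\to U$ is a Borel function. The initial path $\xi$ is a continuous $\R^n$-valued process with a prescribed law, and $\sup|\xi|$ has moments of all orders. Filtrations satisfy the usual conditions, and $\E^{\F_t}$ applied to a process denotes its optional projection. A star denotes transposition, a dot or a colon the Euclidean product, and $A[x]^2$ the value of a quadratic form.

Let $\cC$ be the Banach space of all $f\in C^2(\R^n)$ with $f(0)=0$ and
\[
\|f\|=|\nabla f(0)|+\sup|\nabla^2f|+\operatorname{Lip}(\nabla^2f)<\infty .
\]
Let $\iota(x)\in\cC^*$ be evaluation at $x$, and let $\cM$ be the closed linear span of $\iota(\R^n)$ in $\cC^*$. By Taylor's formula, $\iota:\R^n\to\cM$ is twice differentiable, and $D^2\iota$ is bounded and Lipschitz. In particular $\cM$ is separable. The pairing of $\cC$ and $\cM$ is written $\langle\cdot,\cdot\rangle$.

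Let $\mathcal P_2$ be the set of probability measures on $\R^n$ with $|\mu|_2^2=\int|x|^2d\mu<\infty$. We identify $\mu\in\mathcal P_2$ with $\int\iota\,d\mu\in\cM$. Then
\[
\|\mu-\mu'\|\le(1+|\mu|_2+|\mu'|_2)\,W_2(\mu,\mu'),
\]
where $W_2$ is the Wasserstein distance. Hence the measures satisfying a given bound on the fourth moment form a compact subset of $\cM$.

The coefficients are functions of $w=(v,v_\delta)\in U^2$ and of
\[
\zeta=(t,x,x_\delta,\mu,\mu_\delta)\in[0,\infty)\times\R^{2n}\times\mathcal P_2^2\subset\R^{1+2n}\times\cM^2 .
\]
We put $[\zeta]=1+|x|+|x_\delta|+|\mu|_2+|\mu_\delta|_2$.

\begin{definition}
A continuous real function $f(\zeta,w)$ is of class $C^1$ if there is a continuous map $Df=(\partial_tf,f_x,f_{x_\delta},f_\mu,f_{\mu_\delta})$ of $(\zeta,w)$, with values in $\R^{1+2n}\times\cC^2$, such that
\[
f(\zeta',w)-f(\zeta,w)=\int_0^1Df(\zeta+r(\zeta'-\zeta),w)\cdot(\zeta'-\zeta)\,dr .
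\]
Vector-valued functions are treated componentwise.
\end{definition}

Thus $f_\mu$ is the linear functional derivative, and its gradient plays the role of the Lions derivative used in \cite{GXZ}; see \cite[Chapter 5]{CD}.

\begin{hypothesis}\label{H1}
The functions $a,b,\sigma,h,\Phi$, with values in $\R,\R^n,\R^{n\times d},\R,\R$, are of class $C^1$. There are constants $a_\pm>0$ and $C$ such that, for all $(\zeta,w)$,
\begin{gather*}
a_-\le a\le a_+,\qquad |b|+|\sigma|\le C[\zeta],\qquad |h|+\|Dh\|\le C[\zeta]^C,\\
\|Db\|+\|D\sigma\|+(1+|b|+|\sigma|)\|Da\|\le C .
\end{gather*}
\end{hypothesis}

The condition on $Da$ holds if $a$ depends only on the controls, or if $b$, $\sigma$ and $Da$ are bounded. Hypothesis \ref{H1} is assumed from now on. With $\lambda=1/a$, it makes $\lambda$, $\lambda b$ and $\sqrt\lambda\,\sigma$ Lipschitz in $\zeta$, uniformly in $w$.

\begin{definition}\label{adm}
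An admissible system consists of a filtered probability space, a $d$-dimensional Brownian motion $(B_t)_{t\ge0}$, an $\F_0$-measurable copy of $\xi$, a progressive $U$-valued control $v$, and a continuous adapted solution $(X,S)$ of \eqref{state} with $\E\sup|X|^2<\infty$. The system and its control are called optimal if they minimize \eqref{cost} among all admissible systems.
\end{definition}

We shall use the following standard facts on time changes \cite[Chapter V, \S1]{RY}.

\begin{lemma}\label{tc}
Let $(S_t)_{t\ge0}$ be adapted and absolutely continuous, with $S_0=0$ and with $\dot S$ bounded above and away from zero. Put $\phi=S^{-1}$. Then each $\phi_s$ is a stopping time, and $W_s=\int_0^{\phi_s}\dot S^{1/2}dB$ is a Brownian motion for $\G_s=\F_{\phi_s}$. If $f$ is progressive and square integrable, then $f\circ\phi$ is $(\G_s)$-progressive and
\[
\int_0^{\phi_s}f\,dB=\int_0^s(f\circ\phi)\,\dot\phi^{1/2}\,dW .
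\]
The inverse time change restores $(\F_t)$ and $B$.
\end{lemma}

\section{Basic properties of the forward and backward equations}

\subsection{Existence and uniqueness theorems}

We take the distance $s=S_t$ as the time variable. It ranges in $[0,L]$, where $L=a_+T$.

A \emph{mixed control} $\fa$ is defined on a space with filtration $(\G_s)$ and a $\G_0$-measurable copy of $\xi$. It consists of weights $c_0,\dots,c_N>0$ with sum $1$, progressive $U$-valued processes $\alpha^0,\dots,\alpha^N$ extended by $\gamma$ to $[-\delta,0)$, and an $(N+1)d$-dimensional Brownian motion $(W^0,\dots,W^N)$. It is \emph{strict} if $N=0$.

A \emph{flow} is a map $m:[-\delta,\infty)\to\mathcal P_2$ that equals $\PP_{\xi_t}$ for $t\le0$, is Lipschitz from $[0,T]$ into $\cM$, and is constant on $[T,\infty)$. Given $\fa$ and a flow $m$, consider on $[0,L]$ the equation
\begin{equation}\label{clock}
\begin{cases}
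d\phi_s=\sum_ic_i\,\lambda(\Upsilon^i_s)\,ds,\\[2pt]
dY_s=\sum_ic_i\,(\lambda b)(\Upsilon^i_s)\,ds+\sum_i\sqrt{c_i}\,(\sqrt\lambda\,\sigma)(\Upsilon^i_s)\,dW^i_s,\\[2pt]
\phi_s=s,\quad Y_s=\xi_s\qquad\text{for }s\in[-\delta,0],
\end{cases}
\end{equation}
where $\Upsilon^i_s=(\phi_s,Y_s,Y_{s-\delta},m_{\phi_s},m_{\phi_{s-\delta}},\alpha^i_s,\alpha^i_{s-\delta})$.

This is a Lipschitz equation with constant delay, so it has a unique solution $(Y^m,\phi^m)$. The inverse $S$ of $\phi^m$ consists of stopping times, and $S_T\le L$. We define
\[
\Gamma(m)_t=\text{law of }Y^m_{S_{t\wedge T}} .
\]

\begin{theorem}\label{exist}
There is a set $\fM$ of flows, depending only on the data and having a common Lipschitz constant $K$ on $[0,\infty)$, with the following properties. For every mixed control, $\Gamma$ has exactly one fixed point $m^\fa$ among all flows, and $m^\fa\in\fM$. Let $(Y^\fa,\phi^\fa)$ be the corresponding solution. For all $m\in\fM$ and $\ell\ge2$ we have $\E\sup|Y^m|^\ell\le C_\ell$ and
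\begin{equation}\label{stab}
\sup_t\|m^\fa_t-m_t\|+\Big\|\sup_s\big(|Y^\fa_s-Y^m_s|+|\phi^\fa_s-\phi^m_s|\big)\Big\|_{L^\ell}\le C_\ell\sup_t\|\Gamma(m)_t-m_t\| .
\end{equation}
The constants do not depend on $\fa$.
\end{theorem}

\begin{proof}
Put $\bar m(t)=\sup_{r\le t}|m_r|_2^2$. Since $ds\le a_+d\phi_s$, the Burkholder--Davis--Gundy inequality and Gronwall's lemma in the variable $t$ give
\[
\E\sup_{s\le S_t}|Y_s|^2\le C_0\Big(1+\int_0^t\bar m(r)\,dr\Big),\qquad t\in[0,T].
\]
Hence the bound $\bar m(t)\le C_0e^{C_0t}$ is preserved by $\Gamma$ and holds at every fixed point. Under this bound, all moments of $\sup_{s\le L}|Y_s|$ are bounded in terms of the data. By It\^o's formula for functions in $\cC$, any stopping times $R,R'\in[0,L]$ then satisfy
\begin{equation}\label{dynkin0}
\|\E[\iota(Y_{R'})-\iota(Y_R)]\|\le C\,\E\big[(1+\sup|Y|^2)|R'-R|\big]\le C\|R'-R\|_{L^2}.
\end{equation}
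So $\Gamma(m)$ has a Lipschitz constant $K$ and a fourth moment bound that do not depend on the Lipschitz constant of $m$. Let $\fM$ consist of the flows satisfying these two bounds and the bound on $\bar m$. This set is nonempty, complete for the uniform distance, and invariant under $\Gamma$. It contains every fixed point.

Let $m,m'\in\fM$, with solutions $(Y,\phi)$ and $(Y',\phi')$. Fix $t\in[0,T]$ and put $R=S_t\wedge S'_t$. For $s\le R$ we have $\phi_s\le t$ and
\[
\|m_{\phi_s}-m'_{\phi'_s}\|\le\|(m-m')_{\phi_s}\|+K|\phi_s-\phi'_s| .
\]
The usual $L^2$ estimate for \eqref{clock}, stopped at $R$, therefore gives
\[
\E\sup_{s\le R}\big(|Y_s-Y'_s|^2+|\phi_s-\phi'_s|^2\big)\le C\int_0^t\|m_r-m'_r\|^2dr .
\]
One of $\phi_R,\phi'_R$ equals $t$, so $|S_t-S'_t|\le a_+|\phi_R-\phi'_R|$. Write
\[
\Gamma(m)_t-\Gamma(m')_t=\E[\iota(Y_{S_t})-\iota(Y_R)]+\E[\iota(Y_R)-\iota(Y'_R)]+\E[\iota(Y'_R)-\iota(Y'_{S'_t})].
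\]
We apply \eqref{dynkin0} to the outer terms and the Cauchy--Schwarz inequality to the middle one. This yields
\[
\|\Gamma(m)_t-\Gamma(m')_t\|^2\le C\int_0^t\|m_r-m'_r\|^2dr .
\]
Thus an iterate of $\Gamma$ is a contraction of $\fM$. Taking $m'=m^\fa$ and using Gronwall's lemma bounds the first term in \eqref{stab}. The usual $L^\ell$ estimate for \eqref{clock} on $[0,L]$ then bounds the second.
\end{proof}

The cost of a mixed control is computed at the fixed point:
\[
J(\fa)=\E\int_0^{S_T}\sum_ic_i\,(\lambda h)(\Upsilon^i_s)\,ds+\Phi(m^\fa_T).
\]
The values of the controls after $S_T$ affect neither $m^\fa$ nor $J(\fa)$.

\begin{lemma}\label{equiv}
Every strict control $\alpha$ defines an admissible system with the same cost, through $S=\phi^{-1}$, $X_t=Y_{S_t}$, $v_t=\alpha_{S_t}$ and $\F_t=\G_{S_t}$. On $[0,T]$, every admissible system arises in this way.
\end{lemma}

\begin{proof}
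Continue $\phi$ beyond $L$ with slope $1$. The first assertion follows from Lemma \ref{tc}, because $\tau_t=\phi_{S_t-\delta}$.

Conversely, take an admissible system. Continue $S$ beyond $T$ with slope $1$ and $v$ by a constant, and put $\phi=S^{-1}$ and $\alpha=v\circ\phi$. By It\^o's formula, $m_t=\PP_{X_{t\wedge T}}$ is a flow. By Lemma \ref{tc}, $(X\circ\phi,\phi)$ solves \eqref{clock} with this flow up to $S_T$. Pathwise uniqueness gives $\Gamma(m)=m$.
\end{proof}

For the adjoint equation we use the weighted norm argument of \cite{PY}. Let $H^2$ denote the square integrable progressive processes on $[0,T]$, and let $\|f\|_\beta^2=\E\int_0^Te^{\beta t}|f_t|^2dt$.

\begin{theorem}\label{bsde}
Let $\mathcal D:H^2(\R^l\times\R^{l\times d})\to H^2(\R^l)$ be Lipschitz for every norm $\|\cdot\|_\beta$, $\beta>0$, with a constant independent of $\beta$. For every terminal value $p_T\in L^2(\F_T)$, the equation
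\[
-dp_t=\mathcal D(p,q)_t\,dt-q_t\,dB_t-dM_t
\]
has a unique solution such that $(p,q)\in H^2$ and $M$ is a square integrable martingale, null at $0$ and orthogonal to $B$. Moreover $\E\sup|p|^2<\infty$, and $(p,q)$ is a Lipschitz function of $p_T$.
\end{theorem}

\begin{proof}
For a given driver $f\in H^2$, the Kunita--Watanabe decomposition of $\E^{\F_t}[p_T+\int_0^Tf\,dr]$ provides the solution, and $\E\sup|p|^2<\infty$. It\^o's formula for $e^{\beta t}|p_t|^2$ gives
\[
\tfrac\beta2\|p\|_\beta^2+\|q\|_\beta^2\le e^{\beta T}\E|p_T|^2+\tfrac2\beta\|f\|_\beta^2 .
\]
Applied to differences with $\beta$ large, this gives a contraction and the Lipschitz dependence.
\end{proof}

\subsection{Approximation theorem for mixed controls}

\begin{theorem}\label{chatter}
For every mixed control $\fa$ there are strict controls whose costs converge to $J(\fa)$.
\end{theorem}

\begin{proof}
Put $m=m^\fa$ and $V=(Y^\fa,\phi^\fa)$. Let $\varepsilon\to0$ with $\delta/\varepsilon$ an integer. Divide each cell $I_j=[j\varepsilon,(j+1)\varepsilon)$ into consecutive intervals $I_j^0,\dots,I_j^N$ of lengths $c_i\varepsilon$, and put $E^i=\bigcup_jI^i_j$.

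Define a continuous process $W^\varepsilon$ as follows: on $I_j^i$, its increments are those of $\sqrt{c_i}\,W^i$ run through the whole of $I_j$ at speed $1/c_i$. For $s\in I_j$, let $\G^\varepsilon_s$ be generated by $\G_{j\varepsilon}$ and $(W^\varepsilon_r)_{r\le s}$. Then $W^\varepsilon$ is a Brownian motion for the usual augmentation of this filtration.

Call a process simple if it is constant and $\G_{j\varepsilon}$-measurable on each $I_j$. A simple process $f$ is adapted to both filtrations, and at every grid point $s$,
\begin{equation}\label{grid}
\int_0^s\one_{E^i}f\,dr=c_i\int_0^sf\,dr,\qquad \int_0^s\one_{E^i}f\,dW^\varepsilon=\sqrt{c_i}\int_0^sf\,dW^i .
\end{equation}
Choose simple $U$-valued processes $\alpha^{i,\varepsilon}$ converging to $\alpha^i$ in measure. Let $\alpha^\varepsilon=\alpha^{i,\varepsilon}$ on $E^i$. All these controls are extended by $\gamma$. Since $E^i$ is $\delta$-periodic, $(\alpha^\varepsilon_s,\alpha^\varepsilon_{s-\delta})=(\alpha^{i,\varepsilon}_s,\alpha^{i,\varepsilon}_{s-\delta})$ for $s\in E^i$.

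Write $\mathsf b_s(V,\alpha)$ and $\mathsf s_s(V,\alpha)$ for the drift and the diffusion coefficient of \eqref{clock} with $N=0$ and flow $m$. Let $\bar V_s=V_{j\varepsilon}$ on $I_j$, and $\bar V=V$ before $0$. By continuity and the moment bounds,
\[
(\mathsf b,\mathsf s)(\bar V,\alpha^{i,\varepsilon})\to(\mathsf b,\mathsf s)(V,\alpha^i)\quad\text{in }L^2(ds\otimes\PP).
\]
The limit is also an $L^2$ limit of simple processes, to which we apply \eqref{grid}. We obtain
\[
\bar V_s=V_0+\int_0^s\mathsf b_r(\bar V,\alpha^\varepsilon)\,dr+\int_0^s\mathsf s_r(\bar V,\alpha^\varepsilon)\,dW^\varepsilon_r+e_s,\qquad \E\sup_s|e_s|^2\to0 .
\]
Indeed, at the grid points the error is controlled by Doob's inequality in each of the two filtrations. The largest oscillation of the integrals within a cell has fourth moment at most $C\varepsilon$.

By Gronwall's lemma, the solution of \eqref{clock} for $(\alpha^\varepsilon,W^\varepsilon)$ and the flow $m$ converges to $V$ in $L^2(\Omega;C[0,L])$. The inverse clocks converge uniformly as well. Hence the map $\Gamma^\varepsilon$ associated with $\alpha^\varepsilon$ satisfies $\sup_t\|\Gamma^\varepsilon(m)_t-m_t\|\to0$. By \eqref{stab}, the fixed point of $\Gamma^\varepsilon$ and its solution converge to $m$ and $V$.

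The terminal costs converge by continuity. The argument used for $\mathsf b$, applied to $\lambda h$, shows that the accumulated running costs converge in $L^2(\Omega;C[0,L])$. Since the times $S_T$ converge too, so do the costs.
\end{proof}

\section{Variations of the generalized mean-field delay control problem}

\begin{hypothesis}\label{H2}
One of the following conditions holds.
\begin{itemize}
\item[(A)] $U$ is convex, and $a,b,\sigma,h$ have first derivatives in $(v,v_\delta)$.
\item[(B)] $\sigma$ does not depend on $(v,v_\delta)$.
\item[(C)] $a$ does not depend on $(x,x_\delta)$, and $b,\sigma,h$ have second derivatives in $(x,x_\delta)$, denoted by $D^2b,D^2\sigma,D^2h$.
\end{itemize}
The derivatives in (A) and (C) are continuous in $(\zeta,w)$ and bounded by $C[\zeta]^C$.
\end{hypothesis}

We fix one of these cases and an optimal system $(u,X,S,\tau,B)$, with flow $m$ and $\phi=S^{-1}$. We write
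\[
\zeta_t=(t,X_t,X_{\tau_t},m_t,m_{\tau_t}),\quad w_t=(u_t,u_{\tau_t}),\quad f(t;w)=f(\zeta_t,w),\quad f(t)=f(t;w_t).
\]
Define
\[
\Psi=\Phi_\mu(m_T)\in\cC,\qquad \cL=D\iota(x)\,b+\tfrac12D^2\iota(x):\sigma\sigma^*\in\cM,\qquad g=h+\langle\Psi,\cL\rangle .
\]
Thus $\langle f,\cL\rangle$ is the generator applied to $f$, and $\dot m_t=\E\cL(t)$ is the derivative of the flow for a.e.\ $t\in[0,T]$.

The least terminal cost rate, for a given delayed control, is $G(v_\delta)=\inf_{v\in U}g(T;v,v_\delta)$. Put
\begin{equation}\label{K}
\begin{gathered}
\kappa_-=\operatorname*{ess\,lim\,inf}_{r\to\tau_T}G(u_r),\qquad \kappa_+=\operatorname*{ess\,lim\,sup}_{r\to\tau_T}G(u_r),\\
\cK=\{\kappa\in L^2(\F_T):\kappa_-\le\kappa\le\kappa_+\}.
\end{gathered}
\end{equation}
Since $-\delta<\tau_T<T$, the variables $\kappa_\pm$ are $\F_T$-measurable. They have moments of all orders.

We continue the system beyond $T$ as follows. Let $\alpha$ be its strict control. For $S_T<s<S_T+\delta$, redefine $\alpha_s$ as the first element $v$ of a fixed dense sequence in $U$ such that
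\begin{equation}\label{cont}
g(T;v,\alpha_{s-\delta})\le G(\alpha_{s-\delta})+s-S_T .
\end{equation}
Afterwards let $\alpha$ be constant. As in Lemma \ref{equiv}, the system is then defined up to the bounded stopping time $T^*=\phi_L\ge T$. It is unchanged on $[0,T]$.

A family $R^\theta$ is said to be $O(\theta^c)$ if $\theta^{-c}\sup_{t\le T^*}\|R^\theta_t\|$ is bounded in every $L^\ell(\Omega)$, $\ell<\infty$. It is $o(\theta)$ if $R^\theta/\theta\to0$ in every $L^\ell([0,T]\times\Omega)$. For an $O(\theta)$ family, the latter follows from convergence in measure.

\medskip
\noindent\textbf{The perturbation.}
A \emph{direction} is a progressive $U$-valued process $v$ equal to $u$ outside $[0,T]$. In case (A) we also require $v-u$ to be bounded. In that case we take one direction and put $N=0$ and $v^0=u+\theta(v-u)$. In cases (B) and (C) we take directions $v^1,\dots,v^N$ and put $v^0=u$. In all cases let
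\[
w^i_t=(v^i_t,v^i_{\tau_t}),\qquad c_0=1-N\theta,
\]
and, for $i\ge1$,
\[
c_i=\theta,\qquad k^i_t=\frac{a(t)}{a(t;w^i_t)},\qquad \varsigma^i_t=\sqrt{k^i_t}\,\big(\sigma(t;w^i_t)-\sigma(t)\big).
\]

Put $B^0=B$, and enlarge the space by independent $d$-dimensional Brownian motions $B^1,\dots,B^N$. We keep the symbol $(\F_t)$ for the original filtration. Let $\mathsf A_t$ be the antisymmetric matrix of order $N+1$ whose only nonzero entries are $\mathsf A_{i0}=-\mathsf A_{0i}=\sqrt{k^i}$, $i\ge1$. The orthogonal matrix $\mathsf R=\exp(\sqrt\theta\,\mathsf A)$ satisfies, for $i,j\ge1$,
\begin{equation}\label{rot}
\begin{gathered}
\mathsf R_{00}=1-\tfrac\theta2\sum_{i\ge1}k^i+O(\theta^{3/2}),\qquad \mathsf R_{ij}=\one_{\{i=j\}}+O(\theta),\\
\mathsf R_{i0}=\sqrt{\theta k^i}+O(\theta^{3/2}),\qquad \mathsf R_{0i}=-\sqrt{\theta k^i}+O(\theta^{3/2}).
\end{gathered}
\end{equation}
Let $\fa^\theta$ be the mixed control with weights $c_i$, controls $v^i\circ\phi$ and noises
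\[
W^i_s=\sum_{j=0}^N\int_0^{\phi_s}\sqrt{a(t)}\,\mathsf R_{ij}(t)\,dB^j_t .
\]
These form a Brownian motion by L\'evy's theorem. Denote the associated map by $\Gamma^\theta$ and its fixed point by $m^\theta$. By Lemma \ref{equiv} and Theorem \ref{chatter}, $J(\fa^\theta)\ge J(u)$.

Let $(\tilde Y,\tilde\phi)$ solve \eqref{clock} for $\fa^\theta$ and a flow $\tilde m\in\fM$. We compare the two systems at equal distance travelled, by setting
\[
y_t=\tilde Y_{S_t}-X_t,\qquad \eta_t=\tilde\phi_{S_t}-t,\qquad \nu_t=\tilde m_{t+\eta_t}-m_t .
\]
These processes vanish on $[-\delta,0]$. Since $S_t-\delta=S_{\tau_t}$, the perturbed coefficients are evaluated at
\[
\tilde\zeta_t=\zeta_t+\Delta_t,\qquad \Delta_t=(\eta_t,y_t,y_{\tau_t},\nu_t,\nu_{\tau_t}).
\]
Only the unperturbed delay $\tau$ occurs here. Put $\tilde k^i_t=a(t)/a(\tilde\zeta_t,w^i_t)$ for $0\le i\le N$. By Lemma \ref{tc}, on $[0,T^*]$,
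\begin{equation}\label{pert}
\begin{cases}
d\eta_t=(k^\theta_t-1)\,dt,\\[2pt]
dy_t=(b^\theta_t-b(t))\,dt+(\sigma^{\theta,0}_t-\sigma(t))\,dB_t+\sum_{j\ge1}\sigma^{\theta,j}_t\,dB^j_t,
\end{cases}
\end{equation}
where
\[
(k^\theta,b^\theta,h^\theta)=\sum_{i=0}^Nc_i\tilde k^i\,(1,b,h)(\tilde\zeta,w^i),\qquad
\sigma^{\theta,j}=\sum_{i=0}^N\sqrt{c_i\tilde k^i}\;\sigma(\tilde\zeta,w^i)\,\mathsf R_{ij}.
\]

Write $\tilde f=f(\tilde\zeta_t,w^0_t)$. If $\Delta=O(\sqrt\theta)$, then \eqref{rot} and Hypothesis \ref{H1} give
\begin{equation}\label{coef}
\begin{aligned}
k^\theta&=\tilde k^0+\theta\sum_{i\ge1}(k^i-1)+O(\theta^{3/2}),\\
f^\theta&=\tilde k^0\tilde f+\theta\sum_{i\ge1}\big(k^if(t;w^i)-f(t)\big)+O(\theta^{3/2})\qquad(f=b,h),\\
\sigma^{\theta,0}&=\sqrt{\tilde k^0}\,\tilde\sigma+\theta\sum_{i\ge1}\Big(k^i\big(\sigma(t;w^i)-\sigma(t)\big)+\tfrac12(k^i-1)\sigma(t)\Big)+O(\theta^{3/2}),\\
|\sigma^{\theta,j}&-\sqrt\theta\,\varsigma^j|\le C\sqrt\theta\,\|\Delta\|+O(\theta^{3/2})\qquad(j\ge1).
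\end{aligned}
\end{equation}

To return to real time, let $t'\in[0,T]$ and let $\vartheta(t')\le T^*$ be the stopping time that solves $\vartheta+\eta_\vartheta=t'$. Then $\Gamma^\theta(\tilde m)_{t'}$ is the law of $(X+y)_{\vartheta(t')}$. For $t\in[0,T]$, It\^o's formula and optional stopping give
\begin{equation}\label{dynkin}
\begin{gathered}
\Gamma^\theta(\tilde m)_{t'}-m_t=\E[\iota(X_t+y_t)-\iota(X_t)]+\E\int_t^{\vartheta(t')}\cL^\theta_r\,dr,\\
\int_t^{\vartheta(t')}k^\theta_r\,dr=t'-t-\eta_t .
\end{gathered}
\end{equation}
The integrals are oriented, and
\[
\cL^\theta=D\iota(X+y)\,b^\theta+\tfrac12\sum_{j\ge0}D^2\iota(X+y):\sigma^{\theta,j}(\sigma^{\theta,j})^* .
\]
Since $a_-/a_+\le k^\theta\le a_+/a_-$, we have $|\vartheta(t')-t|\le C|t'-t-\eta_t|$.

\medskip
\noindent\textbf{The variational process.}
Let $z$ vanish on $[-\delta,0]$ and solve
\begin{equation}\label{z}
dz_t=\big(b_x(t)z_t+b_{x_\delta}(t)z_{\tau_t}\big)dt+\big(\sigma_x(t)z_t+\sigma_{x_\delta}(t)z_{\tau_t}\big)dB_t+\sum_{j\ge1}\varsigma^j_t\,dB^j_t .
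\end{equation}
In cases (A) and (B), $z=0$. For $r\in[0,T]$, let $Z^r$ be the matrix solution on $[r,T]$ of \eqref{z} without the last sum, with $Z^r_r=I$ and $Z^r_t=0$ for $t<r$. Picard iteration gives a jointly measurable version, and all moments of $\sup_t|Z^r_t|$ are bounded uniformly in $r$.

\begin{lemma}\label{gauss}
For $\F_T$-measurable times $t,t'\in[-\delta,T]$,
\[
\E[z_t\mid\F_T]=0,\qquad \E[z_tz_{t'}^*\mid\F_T]=\sum_{j\ge1}\int_0^TZ^r_t\varsigma^j_r\,(Z^r_{t'}\varsigma^j_r)^*\,dr .
\]
\end{lemma}

\begin{proof}
Let $\mathsf I(t)=\sum_{j\ge1}\int_0^TZ^r_t\varsigma^j_r\,dB^j_r$. Conditionally on $\F_T$ this is a Wiener integral, so it suffices to show that $z_t=\mathsf I(t)$.

Integrate the equation of $Z^r$ against $\varsigma^j_r\,dB^j_r$ and sum over $j$. The integrations can be interchanged: this is clear for elementary integrands, and it extends by isometry because $B^j$ is independent of $\F_T$. For deterministic $t$ we find $\mathsf I(t)=\hat z_t$. Here $\hat z$ is the continuous process defined by the right side of \eqref{z}, with $\mathsf I(t),\mathsf I(\tau_t)$ in place of $z_t,z_{\tau_t}$.

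Approximation from above by discrete times extends this identity to $\F_T$-measurable times. In particular $\mathsf I(\tau_t)=\hat z_{\tau_t}$. So $\hat z$ solves \eqref{z}, and $\hat z=z$.
\end{proof}

\begin{lemma}\label{orders}
We have $m^\theta-m=O(\theta)$. For $\tilde m=m^\theta$, the processes $\eta$, $\nu$ and $y-\sqrt\theta\,z$ are $O(\theta)$.
\end{lemma}

\begin{proof}
First take $\tilde m=m$. The coefficients of \eqref{pert} are Lipschitz in $(y_t,y_{\tau_t},\eta_t,\eta_{\tau_t})$, uniformly in $\theta$. By \eqref{coef}, their values at the origin are $O(\theta)$, except for the terms $\sqrt\theta\,\varsigma^j$. In cases (A) and (B) there are no such terms, so $y,\eta=O(\theta)$.

In case (C) we get $y=O(\sqrt\theta)$. The equation for $\eta$ does not contain $y$, so $\eta$, $\nu$ and $\tilde k^0-1$ are $O(\theta)$. By \eqref{coef} and Taylor's formula, $y-\sqrt\theta z$ solves the homogeneous part of \eqref{z} with additional integrands of order $O(\theta)$. Hence $y-\sqrt\theta z=O(\theta)$.

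In all three cases, \eqref{dynkin} with $t'=t$ and Lemma \ref{gauss} now give
\[
\Gamma^\theta(m)_t-m_t=\sqrt\theta\,\E[D\iota(X_t)z_t]+O(\theta)=O(\theta).
\]
By \eqref{stab}, $m^\theta-m=O(\theta)$, and replacing $m$ by $m^\theta$ changes $y$ and $\eta$ by $O(\theta)$. Finally, $\|\nu_t\|\le K|\eta_t|+\|m^\theta_t-m_t\|$.
\end{proof}

From now on $\tilde m=m^\theta$. Put
\[
\chi_t=\E\big[D\iota(X_t)y_t+\tfrac\theta2D^2\iota(X_t)[z_t]^2\big],\qquad t\in[0,T].
\]
Lemma \ref{orders} and \eqref{coef} yield
\begin{equation}\label{small}
\begin{gathered}
\E[\iota(X_t+y_t)-\iota(X_t)]=\chi_t+O(\theta^{3/2}),\\
\cL^\theta_t-k^\theta_t\cL(t)=O(\sqrt\theta),\qquad h^\theta_t-k^\theta_th(t)=O(\sqrt\theta).
\end{gathered}
\end{equation}
The next lemma shows that the law seen by an agent depends on the lag between its own clock and the clocks of the others.

\begin{lemma}\label{flowexp}
On $[0,T]$,
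\[
\nu_t=\chi_t+\eta_t\dot m_t-\E[\eta_t\cL(t)]+o(\theta).
\]
\end{lemma}

\begin{proof}
Let $\varpi_t(\varepsilon)=\int_{[t-\varepsilon,t+\varepsilon]\cap[0,T^*]}\|\cL(r)-\cL(t)\|\,dr$. Then $\varpi_t(\varepsilon)\le4\varepsilon\sup_r\|\cL(r)\|$. By Lebesgue's differentiation theorem for Bochner integrals, $\varpi_t(\varepsilon)/\varepsilon\to0$ as $\varepsilon\to0$, $dt\otimes\PP$-a.e. For all deterministic $t,t'\in[0,T]$, \eqref{dynkin} and \eqref{small} give
\begin{multline*}
\big\|m^\theta_{t'}-m_t-\chi_t-(t'-t)\dot m_t+\E[\eta_t\cL(t)]\big\|\\
\le C\sqrt\theta\,(\theta+|t'-t|)+C\,\E'\varpi'_t\big(C|t'-t|+C|\eta'_t|\big).
\end{multline*}
Here $(\varpi',\eta')$ is a copy of $(\varpi,\eta)$ on a second space, with probability $\PP'$ and expectation $\E'$.

Substitute $t'=(t+\eta_t)\wedge T$, so that $m^\theta_{t'}-m_t=\nu_t$. The family $\theta^{-1}\varpi'_t(C|\eta_t|+C|\eta'_t|)$ is bounded in every $L^\ell(dt\otimes\PP\otimes\PP')$ and tends to zero in measure. So the right side is $o(\theta)$. It remains to note that $|t'-t-\eta_t|\le|\eta_t|\one_{\{t+\eta_t>T\}}=o(\theta)$.
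\end{proof}

The time $T$ need not be a Lebesgue point, so there we only obtain an inequality.

\begin{lemma}\label{costexp}
There are $\kappa^\theta\in\cK$ such that
\[
0\le\langle\Psi,\chi_T\rangle-\E[\kappa^\theta\eta_T]+\E\int_0^T(h^\theta_t-h(t))\,dt+o(\theta).
\]
\end{lemma}

\begin{proof}
Let $\vartheta=\vartheta(T)$. We have $J(\fa^\theta)=\E\int_0^\vartheta h^\theta_t\,dt+\Phi(m^\theta_T)$ and
\[
\Phi(m^\theta_T)-\Phi(m_T)=\langle\Psi,m^\theta_T-m_T\rangle+o(\theta).
\]
By \eqref{dynkin} with $t=t'=T$, and by \eqref{small},
\begin{equation}\label{Jdiff}
0\le J(\fa^\theta)-J(u)=\langle\Psi,\chi_T\rangle+\E\int_0^T(h^\theta_t-h(t))\,dt+\E\int_T^\vartheta k^\theta_rg(r)\,dr+o(\theta).
\end{equation}

The path $r\mapsto\zeta_r$ is continuous, $g$ is locally Lipschitz in $\zeta$ uniformly in $w$, and $\tau$ is bi-Lipschitz. We use the definition of $G$ before $T$, and \eqref{cont} after $T$. It follows that for a.e.\ $r\in[0,T^*]$ with $|r-T|\le\varepsilon$,
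\[
g(r)\ge\kappa_--e(\varepsilon)\ \text{ if }r<T,\qquad g(r)\le\kappa_++e(\varepsilon)\ \text{ if }r>T .
\]
Here $e$ is a random nondecreasing function with $e(0+)=0$, bounded by a variable with moments of all orders. Since $\int_T^\vartheta k^\theta_r\,dr=-\eta_T$, we obtain
\begin{equation}\label{end}
\int_T^\vartheta k^\theta_rg(r)\,dr\le\max(-\kappa_-\eta_T,-\kappa_+\eta_T)+|\eta_T|\,e(C|\eta_T|).
\end{equation}
The last term is $o(\theta)$.

Let $\bar\eta=\E[\eta_T\mid\F_T]$. In cases (A) and (C), $\eta$ is $(\F_t)$-adapted, so $\bar\eta=\eta_T$. In case (B), $\Delta=O(\theta)$ and $\varsigma^j=0$, hence $\sigma^{\theta,j}=O(\theta^{3/2})$ for $j\ge1$. Deleting these terms from \eqref{pert}, with the flow $m^\theta$ unchanged, changes the solution by $O(\theta^{3/2})$ and makes it $(\F_t)$-adapted. Thus $\eta_T-\bar\eta=O(\theta^{3/2})$ in all cases.

Take $\kappa^\theta=\kappa_-$ on $\{\bar\eta>0\}$ and $\kappa^\theta=\kappa_+$ elsewhere. The maximum in \eqref{end} then equals $-\kappa^\theta\eta_T+O(\theta^{3/2})$, and \eqref{Jdiff} gives the result.
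\end{proof}

\section{Necessary conditions for the optimal control}

For $0\le t\le\tau_T$, let $\rho_t=\tau^{-1}(t)$ be the time at which what enters at $t$ arrives. Since $S_{\rho_t}=S_t+\delta$, we have $\dot\rho_t=a(t)/a(\rho_t)$ a.e. For a process $f$ on $[0,T]$, set
\[
f^\sharp(t)=\frac{a(t)}{a(\rho_t)}\,f(\rho_t)\,\one_{\{t\le\tau_T\}} .
\]
A change of variables shows that, for every process $\psi$ vanishing on $[-\delta,0)$,
\begin{equation}\label{dual}
\int_0^Tf(t)\,\psi_{\tau_t}\,dt=\int_0^Tf^\sharp(t)\,\psi_t\,dt .
\end{equation}
Since $\rho_t\ge t$, it also shows that $\|f^\sharp\|_\beta\le C\|f\|_\beta$, with $C$ independent of $\beta$.

Given processes $(p,q,\pi)$ with values in $\R^n\times\R^{n\times d}\times\R$, define
\begin{equation}\label{Ham}
\begin{gathered}
\Lambda_t=\frac{\pi_t+p_t\cdot b(t)+\frac12\,q_t\cdot\sigma(t)+h(t)}{a(t)},\\
H(t;w)=\big(p_t\cdot b+q_t\cdot\sigma+h-\Lambda_ta\big)(\zeta_t,w),\qquad H(t)=H(t;w_t).
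\end{gathered}
\end{equation}
Derivatives of $H$ act on $a,b,\sigma,h$, with $(p_t,q_t,\Lambda_t)$ held fixed. The mean-field terms are collected in the $\cC$-valued quantities
\[
\ff_t=H_\mu(t)+H_{\mu_\delta}^\sharp(t),\qquad F_t=\E\,\ff_t .
\]
For $\kappa\in\cK$, the adjoint equation is
\begin{equation}\label{adj}
\begin{cases}
-dp_t=\big\{H_x(t)+\E^{\F_t}[H^\sharp_{x_\delta}(t)]+\nabla F_t(X_t)\big\}\,dt-q_t\,dB_t-dM_t,\\[3pt]
-d\pi_t=\big\{\partial_tH(t)+\E^{\F_t}\langle\ff_t,\dot m_t\rangle-\langle F_t,\cL(t)\rangle\big\}\,dt-dM^0_t,\\[3pt]
p_T=\nabla\Psi(X_T),\qquad \pi_T=-\kappa .
\end{cases}
\end{equation}
Here $M$ and $M^0$ are square integrable martingales null at $0$, and $M$ is orthogonal to $B$.

By Hypothesis \ref{H1}, $DH(t)$ is an affine function of $(p_t,q_t,\pi_t)$. Its linear part is bounded and its constant part has moments of all orders. Also $\sup_t\E(|X_t|^2+\|\cL(t)\|^2)<\infty$. Hence Theorem \ref{bsde} applies to the pair $(p,\pi)$. So \eqref{adj} has a unique solution, and $\kappa\mapsto(p,q,\pi)\in H^2$ is affine, continuous and bounded on $\cK$.

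In case (C), consider the quadratic functional of a path $\psi$,
\[
Q(\psi)=\nabla^2\Psi(X_T)[\psi_T]^2+\int_0^T\Big(D^2H(t)[(\psi_t,\psi_{\tau_t})]^2+\nabla^2F_t(X_t)[\psi_t]^2\Big)dt .
\]
The second order adjoint is the symmetric matrix process $P$ given by
\[
P_r[e]^2=\E^{\F_r}[Q(Z^re)],\qquad e\in\R^n .
\]
A definition of this kind was used for stochastic partial differential equations in \cite{FHT}. In cases (A) and (B) we put $Q=0$ and $P=0$. Finally, let
\[
\mathcal V_t(w)=\frac{H(t;w)-H(t)+\frac12\operatorname{tr}\big[(\sigma(t;w)-\sigma(t))^*P_t\,(\sigma(t;w)-\sigma(t))\big]}{a(t;w)} .
\]

\begin{theorem}[Necessary conditions for the optimal control]\label{main}
Assume Hypotheses \ref{H1} and \ref{H2}, and let $u$ be optimal in the sense of Definition \ref{adm}. Then there is $\kappa\in\cK$ for which the solution of \eqref{adj} has the following properties.
\begin{itemize}
\item[\rm(i)] In case {\rm(A)}, for every $v\in U$, $dt\otimes\PP$-a.e.,
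\begin{equation}\label{local}
\Big(H_v(t)+\E^{\F_t}\Big[\frac{a(t)}{a(\rho_t)}\,H_{v_\delta}(\rho_t)\,\one_{\{t\le\tau_T\}}\Big]\Big)\cdot(v-u_t)\ge0 .
\end{equation}
\item[\rm(ii)] In cases {\rm(B)} and {\rm(C)}, for every $v\in U$, $dt\otimes\PP$-a.e.,
\begin{equation}\label{global}
\mathcal V_t(v,u_{\tau_t})+\E^{\F_t}\big[\mathcal V_{\rho_t}(u_{\rho_t},v)\,\one_{\{t\le\tau_T\}}\big]\ge0 .
\end{equation}
Moreover, $\E\int_0^Ta(t)\,\mathcal V_t(v_t,v_{\tau_t})\,dt\ge0$ for every direction $(v_t)$.
\end{itemize}
If $b,\sigma,h$ do not depend on $v_\delta$, then $\kappa=\inf_{v\in U}g(T;v)$.
\end{theorem}

\begin{proof}
For a direction $v$ and $\kappa\in\cK$, put
\[
\Xi(v,\kappa)=
\begin{cases}
\E\int_0^T\big(H_v(t)+H^\sharp_{v_\delta}(t)\big)\cdot(v_t-u_t)\,dt&\text{in case (A)},\\[3pt]
\E\int_0^Ta(t)\,\mathcal V_t(v_t,v_{\tau_t})\,dt&\text{in cases (B), (C)}.
\end{cases}
\]
By H\"older's inequality, $\Xi(v,\cdot)$ is affine, continuous and bounded on $\cK$.

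\smallskip
\emph{Step 1: duality.}
Take the perturbation of Section 4, and solve \eqref{adj} with the $\kappa^\theta$ of Lemma \ref{costexp}. Denote the two drivers by $\mathcal D_t$ and $\mathcal D^0_t$. In the enlarged filtration, $M$ and $M^0$ remain martingales, and $M$ is orthogonal to every $B^j$. Conditional expectations of $\F_T$-measurable variables are unchanged. We have
\[
\langle\Psi,\chi_T\rangle-\E[\kappa^\theta\eta_T]=\E\big[p_T\cdot y_T+\pi_T\eta_T+\tfrac\theta2\nabla^2\Psi(X_T)[z_T]^2\big].
\]
It\^o's formula for $p\cdot y+\pi\eta$ therefore turns Lemma \ref{costexp} into
\begin{equation}\label{step1}
0\le\E\int_0^T\big(I_t-\mathcal D_t\cdot y_t-\mathcal D^0_t\eta_t\big)\,dt+\tfrac\theta2\,\E\,\nabla^2\Psi(X_T)[z_T]^2+o(\theta),
\end{equation}
where
\[
I_t=\pi_t(k^\theta_t-1)+p_t\cdot(b^\theta_t-b(t))+q_t\cdot(\sigma^{\theta,0}_t-\sigma(t))+h^\theta_t-h(t).
\]
The local martingales are true martingales, because $y$, $\eta$ and the coefficients of \eqref{pert} have moments of all orders.

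\smallskip
\emph{Step 2: expansion.}
We write $\simeq$ for equality up to a term $R_t$ with $\E\int_0^TR_t\,dt=o(\theta)$. Since $(p,q,\pi)$ is bounded in $H^2$ uniformly on $\cK$, its product with any $o(\theta)$ process is such a term.

Lemma \ref{orders}, Taylor's formula and the continuity of the derivatives give, for $f=a,b,\sigma,h$,
\begin{equation}\label{taylor}
\tilde f-f(t)=Df(t)\cdot\Delta_t+f_w(t)\cdot(w^0_t-w_t)+\tfrac\theta2D^2f(t)[(z_t,z_{\tau_t})]^2+o(\theta).
\end{equation}
The second term is present only in case (A), and the third only in case (C). In case (C) we expand to first order in $(t,\mu,\mu_\delta)$, whose increments are $O(\theta)$, and to second order in $(x,x_\delta)$.

In every case $\tilde a-a(t)=O(\theta)$ and $\tilde f-f(t)=O(\sqrt\theta)$. Hence, for $c\in\{\frac12,1\}$,
\[
(\tilde k^0)^c\tilde f-f(t)=\tilde f-f(t)-c\,\frac{\tilde a-a(t)}{a(t)}\,f(t)+o(\theta),
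\]
and this also holds for $f=1$. Next, $(k^i-1)a(t)=k^i(a(t)-a(t;w^i))$. So the $i$th terms of the sums in \eqref{coef} contribute exactly $\theta k^i(H(t;w^i)-H(t))$ to $I_t$. By \eqref{coef}, \eqref{Ham} and \eqref{taylor},
\begin{equation}\label{I}
\begin{aligned}
I_t\simeq{}&DH(t)\cdot\Delta_t+H_w(t)\cdot(w^0_t-w_t)+\tfrac\theta2D^2H(t)[(z_t,z_{\tau_t})]^2\\
&+\theta\sum_{i\ge1}k^i_t\big(H(t;w^i_t)-H(t)\big).
\end{aligned}
\end{equation}
By \eqref{dual},
\[
DH(t)\cdot\Delta_t\simeq\eta_t\,\partial_tH(t)+y_t\cdot\big(H_x(t)+H^\sharp_{x_\delta}(t)\big)+\langle\ff_t,\nu_t\rangle .
\]
The terms $\chi_t$ and $\E[\eta_t\cL(t)]$ in Lemma \ref{flowexp} are deterministic, so
\[
\langle\ff_t,\nu_t\rangle\simeq\nabla F_t(X_t)\cdot y_t+\tfrac\theta2\nabla^2F_t(X_t)[z_t]^2+\eta_t\langle\ff_t,\dot m_t\rangle-\eta_t\langle F_t,\cL(t)\rangle .
\]
Since $y$ and $\eta$ are adapted to the enlarged filtration, it follows that
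\[
DH(t)\cdot\Delta_t\simeq\mathcal D_t\cdot y_t+\mathcal D^0_t\eta_t+\tfrac\theta2\nabla^2F_t(X_t)[z_t]^2 .
\]
Insert this and \eqref{I} into \eqref{step1}. The terms in $y$ and $\eta$ cancel. The terms in $z$ add up to $\frac\theta2\E Q(z)$, and Lemma \ref{gauss} gives
\[
\E Q(z)=\sum_{i\ge1}\E\int_0^T\operatorname{tr}\big[(\varsigma^i_r)^*P_r\,\varsigma^i_r\big]\,dr .
\]
In cases (B) and (C) we arrive at $0\le\theta\sum_{i\ge1}\Xi(v^i,\kappa^\theta)+o(\theta)$. In case (A), using \eqref{dual} once more, we arrive at $0\le\theta\,\Xi(v,\kappa^\theta)+o(\theta)$.

\smallskip
\emph{Step 3: one multiplier for all directions.}
The set $\cK$ is convex and weakly compact in $L^2$, and each $\Xi(v,\cdot)$ is weakly continuous on it. By Step 2, every finite family of directions satisfies
\[
\max_{\kappa\in\cK}\sum_i\Xi(v^i,\kappa)\ge0 .
\]
In case (A) this is obtained by applying Step 2 to the average of the $v^i$. Directions may be repeated, so the inequality holds with nonnegative rational weights, and then with all nonnegative weights.

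Consequently the compact convex set $\{(\Xi(v^i,\kappa))_i:\kappa\in\cK\}$ cannot be strictly separated from the nonnegative orthant, and so it meets that orthant. The weakly closed sets $\{\kappa\in\cK:\Xi(v,\kappa)\ge0\}$ thus have the finite intersection property. By compactness, a single $\kappa\in\cK$ satisfies $\Xi(v,\kappa)\ge0$ for every direction $v$.

\smallskip
\emph{Step 4: the pointwise form.}
Fix $v\in U$, an integer $j\ge0$ and $R>0$. Let $\mathcal E\subset[0,T]\times\Omega$ be a progressive subset of
\[
\{j\delta\le S_t<(j+1)\delta,\ |u_t|\le R\}.
\]
Take the direction equal to $v$ on $\mathcal E$ and to $u$ elsewhere. In case (A), Step 3 says that the left side of \eqref{local} has a nonnegative integral over $\mathcal E$.

In cases (B) and (C), note that $t$ and $\tau_t$ never both belong to $\mathcal E$, because $S_t-S_{\tau_t}=\delta$. Also $\mathcal V_t(w_t)=0$. By Step 3 and \eqref{dual},
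\begin{align*}
0&\le\E\int_0^Ta(t)\big(\one_{\mathcal E}(t)\,\mathcal V_t(v,u_{\tau_t})+\one_{\mathcal E}(\tau_t)\,\mathcal V_t(u_t,v)\big)\,dt\\
&=\E\int_0^T\one_{\mathcal E}(t)\,a(t)\Big(\mathcal V_t(v,u_{\tau_t})+\E^{\F_t}\big[\mathcal V_{\rho_t}(u_{\rho_t},v)\one_{\{t\le\tau_T\}}\big]\Big)dt .
\end{align*}
Since $\mathcal E$, $j$ and $R$ are arbitrary, \eqref{local} and \eqref{global} follow.

Finally, if $b,\sigma,h$ do not depend on $v_\delta$, then neither does $G$, and \eqref{K} gives $\cK=\{G\}$.
\end{proof}

\begin{remark}
Let $a\equiv1$. Then $\rho_t=t+\delta$, and $\pi$, $\Lambda$ and $\kappa$ disappear from the equation for $p$, from $P$, and from \eqref{local}--\eqref{global}. Inequality \eqref{local} becomes \eqref{GXZ}, and its proof uses only controls on the given space. Inequality \eqref{global} removes the convexity of $U$.

For \eqref{global}, too, optimality on the given space is enough when $a\equiv1$, provided that $\F_0$ carries a uniform variable independent of $\xi$. Indeed, by the proof of Theorem \ref{chatter} with $N=0$, step controls suffice to approach the infimum in Definition \ref{adm}. The joint law of $\xi$, the Brownian motion and a step control determines the cost. This law can be reproduced on the given space by drawing the successive values of the control from their conditional laws given the past.
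\end{remark}

\begin{remark}
The factor $\frac12$ in \eqref{Ham} cannot be changed. Take $n=d=1$, $\xi=0$, $b=h=0$, $\sigma=1$, $\Phi(\mu)=\int x^2d\mu$, $a=v$ and $U=[1,3]$. Every control is optimal. For $u\equiv2$, inequality \eqref{local} forces $\Lambda=0$, while \eqref{adj} gives $q=2$ and $\pi=-1$.
\end{remark}

\begin{example}
Let $n=d=1$, $\delta=1<T$, $\xi=0$, $b=0$, $\sigma=1$, $a=v$ and $U=\{1,2\}$. For $c>0$, consider
\[
J(v)=\E\int_0^T(X_{\tau_t}+cv_t)\,dt .
\]
The control chooses how fast a Brownian path is read. Here case (B) holds, $\kappa=X_{\tau_T}+c$, and
\[
\pi_t=-c-\E^{\F_t}[X_{\tau_T}],\qquad p_t=\E^{\F_t}\big[(T-\rho_t)\one_{\{t\le\tau_T\}}\big].
\]
Condition \eqref{global} reads $(c-\Sigma_t)(v-u_t)\ge0$, where
\[
\Sigma_t=X_{\tau_t}-\E^{\F_t}[X_{\tau_T}]+\tfrac12q_t .
\]
Thus any optimal control equals $2$ on $\{\Sigma_t>c\}$ and $1$ on $\{\Sigma_t<c\}$.

The control $u\equiv1$ is the best deterministic one. It also satisfies the maximum principle obtained by freezing its delay, which reads $c(v-1)\ge0$. For this control, however, $q=0$ and
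\[
\Sigma_t=B_{(t-1)^+}-B_{t\wedge(T-1)},
\]
which exceeds $c$ with positive probability for every $t\in(0,T)$. By Theorem \ref{main}, $u\equiv1$ is not optimal, however large $c$ is.
\end{example}

\end{document}
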